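# Annealed Drifting Learns Every Distribution: a Telescoping Identity and the Optimal Training Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Drifting models train a one-step generator by moving its samples along a kernel attraction–repulsion field. Turan et al. (2026) predicted, from a linearization, that annealing the bandwidth makes this process fast. For the nonlinear dynamics, convergence rates are known only for smooth targets close to the initial noise. We prove convergence for every target.

The starting point is an identity: *when the drifts with variances $s,2s,3s,\dots$ are added with weights $1,\frac12,\frac13,\dots$, reverse diffusion solves the annealed drifting equation exactly.* We deduce that one explicit schedule, started from uniform noise on the $d$-dimensional torus, comes within Wasserstein distance $\epsilon$ of any probability measure in training time $O(\log^2(d/\epsilon))$. No density, smoothness or functional inequality is assumed. The dependence on $\epsilon$ is optimal among target-independent Gaussian schedules. In contrast, the Wasserstein gradient flow of the smoothed KL divergence, which underlies score distillation, needs time $\Omega(d)$ on a smooth target under every schedule. Finally, a stability estimate extends our convergence theorem to finite steps and batches, at quasi-polynomial cost in fixed dimension.

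## 1 Introduction

Diffusion models come with a guarantee that asks almost nothing of the data. Given accurate scores, they sample any bounded distribution, however multimodal or singular (Chen et al., 2023). Drifting (Deng et al., 2026) replaces their iterative sampler with a transport process run during training, and it has no comparable guarantee.

Turan et al. (2026) identified the Gaussian drift with a difference of smoothed scores. They linearized the dynamics around a homogeneous equilibrium, found that fine scales relax very slowly, and proposed shrinking the bandwidth exponentially. They also related drifting, approximately, to the gradient flow of a smoothed KL divergence. Stéphanovitch and Aamari (2026) proved that the slowdown persists in the nonlinear equation, and that a multi-bandwidth drift removes it for smooth targets near the reference noise. Three questions remain:

1. *Convergence.* Can drifting, started from noise, learn an arbitrary distribution?
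2. *Training time.* How fast is the best bandwidth schedule?
3. *Gradient structure.* Does drifting owe its speed to the gradient flow that it approximates?

Our answers rest on a cancellation. Let $p_s$ be the data law with Gaussian noise of variance $s$ added, and let $V^u_{p,q}$ be the drift with kernel variance $u$. Then

$$
\sum_{j\ge1}\frac1j\,V^{js}_{p,\,p_s}=s\,\nabla\log p_s. \tag{1}
$$

The repulsion in each term cancels the attraction in the next. What remains is the velocity of the probability flow ODE.

Our contributions are:

1. **An exact nonlinear solution** (§4). Identity (1) extends to general kernels, including the Laplacian. For Gaussian kernels, no other weights satisfy it.
2. **Convergence for every target, in optimal time** (§5.1, §5.2). Training time $O(\log^2(d/\epsilon))$ suffices, and $\Omega(\log^2(1/\epsilon))$ is necessary. The trained generator is uniformly close to the probability flow map.
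3. **A separation from the gradient flow** (§5.3). Every schedule for the smoothed-KL flow needs time $\Omega(d)$ on a target that drifting learns in time $O(\log^2 d)$.
4. **Stability and discretization** (§6). Convergence survives quasi-polynomially small errors. It therefore holds for the stop-gradient iteration with exact regression steps and finite batches.

## 2 Background

**Smoothing.** Let $\varphi_u$ be the density of $\mathcal N(0,uI)$ and write $\mu_u=\varphi_u*\mu$. We use the variance $u=\sigma^2$ as the scale parameter, so $(\mu_u)_{u'}=\mu_{u+u'}$. Measures are identified with their densities when these exist.

**The probability flow.** Let $s(t)=s_0e^{-2t}$, so that the bandwidth $\sqrt{s}$ decays at unit rate. By the heat equation, $\bar q(t)=p_{s(t)}$ satisfies

$$
\partial_t\bar q+\nabla\cdot(\bar q\,b)=0,\qquad b=s\nabla\log p_s. \tag{2}
$$

The flow $\bar X_t$ of $b$ is the deterministic sampler of a diffusion model (Song et al., 2021).

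**State space.** Section 4.1 is set in $\mathbb R^d$. Elsewhere we work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, whose measures we identify with periodic measures on $\mathbb R^d$. This covers bounded Euclidean data. Rescale the data into $[0,\frac12]^d$ and compose the generator with $x\mapsto(\operatorname{dist}(x_i,\mathbb Z))_i$. That map is 1-Lipschitz and fixes the cube, so our Wasserstein upper bounds become Euclidean ones.

## 3 Drifting Models

For a positive kernel $k$, the mean shift and the drift of Deng et al. (2026) are

$$
M_k\mu(x)=\frac{\int(y-x)\,k(x-y)\,\mu(dy)}{\int k(x-y)\,\mu(dy)},\qquad V^k_{p,q}=M_kp-M_kq .
$$

Here $p$ is the data law and $q$ is the generator's law. For $k=\varphi_u$ we write $M_u$ and $V^u_{p,q}$. Differentiating the Gaussian gives $M_u\mu=u\nabla\log\mu_u$.

A training step regresses the generator $X$ onto the frozen target $X+hV(X)$, where $V$ may combine several bandwidths. A *schedule* is a measurable family $(w_t)_{0\le t\le T}$ of nonnegative measures with bounded mass, supported in $[u_{\min},\infty)$ for some $u_{\min}>0$. As $h\to0$, training from uniform noise becomes

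$$
\partial_tq+\nabla\cdot(qv)=0,\qquad v=\int V^u_{p,q}\,w_t(du),\qquad q(0)=1. \tag{3}
$$

The field $v$ is smooth in $x$ and Lipschitz in $q$ for $W_1$. The usual fixed-point argument (Dobrushin, 1979) gives a unique solution, which is smooth in $x$ and positive. The generator is the flow $X_t$ of $v$, with $X_0=\mathrm{Id}$.

Multiplying all weights by a constant speeds up any flow. We therefore define the *training time* as

$$
\Gamma=\int_0^T w_t\big((0,\infty)\big)\,dt .
$$

This quantity is invariant under changes of clock. It equals $T$ for a single bandwidth of unit weight, and for any convex combination of drifts.

## 4 Annealed Drifting is Reverse Diffusion

### 4.1 The Telescoping Identity

**Theorem 4.1 (Telescoping).** *Let $k$ be a positive continuous probability density on $\mathbb R^d$, with finite second moment and with $(1+|z|)k(z)$ bounded. Let $p$ have compact support. Then*

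$$
\sum_{j=1}^J\frac1j\,V^{k^{*j}}_{p,\,k*p}=M_kp-\frac1{J+1}M_{k^{*(J+1)}}p,
$$

*and the last term tends to zero locally uniformly as $J\to\infty$.*

*Let $k_t$ be the density of $\sigma_0e^{-t}\xi$, where $\xi\sim k$. Then $q(t)=k_t*p$ is a weak solution of*

$$
\partial_tq+\nabla\cdot\Big(q\sum_{j\ge1}\frac1j\,V^{k_t^{*j}}_{p,q}\Big)=0,
$$

*and $W_2(q(t),p)\le\sigma_0e^{-t}(\mathbb E|\xi|^2)^{1/2}$.*

**Proposition 4.2 (The weights are forced).** *Fix $s>0$. If a nonnegative measure $w$ on $(0,\infty)$ satisfies $\int V^u_{p,p_s}\,w(du)=M_sp$ for all $p=\mathcal N(0,aI)$, $a>0$, then $w=\sum_{j\ge1}j^{-1}\delta_{js}$.*

*Proofs.* See Appendix A.

### 4.2 The Harmonic Schedule

The solution in Theorem 4.1 starts from noised data and uses infinitely many bandwidths. We now remove both features.

Fix a final variance $s_*\in(0,1]$ and an integer $J\ge1/s_*$. The *harmonic schedule* is

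$$
w_t=\sum_{j=1}^J\frac1j\,\delta_{js(t)},\qquad s(t)=Js_*e^{-2t},\qquad T=\tfrac12\log J. \tag{4}
$$

It ends at $s(T)=s_*$ and has $\Gamma\le\frac12(1+\log J)\log J$. Denote its field by $\mathcal V_t[q]$. This field is antisymmetric in $(p,q)$ and vanishes at $q=p$.

With $\bar q=p_s$, both $\frac1jM_{js}\bar q$ and $\frac1{j+1}M_{(j+1)s}p$ equal $s\nabla\log p_{(j+1)s}$. Hence, for all $p$ and $q$,

$$
\mathcal V_t[q]=b+U+R,\qquad U=\sum_{j=1}^J\frac1j\,V^{js}_{\bar q,q},\qquad R=-\frac{M_{(J+1)s}\,p}{J+1}. \tag{5}
$$

The first term is the probability flow. The second vanishes when $q=\bar q$. The third is exponentially small in $Js_*$.

## 5 Consequences for the Nonlinear Dynamics

### 5.1 Convergence for Every Target

**Theorem 5.1 (Convergence from noise).** *There is a universal constant $C_0$ such that the following holds. Let $d\ge1$, $s_*\in(0,1]$ and $J\ge C_0\,d\,s_*^{-2}\log(2/s_*)$. For every probability measure $p$ on $\mathbb T^d$, the solution of (3) with schedule (4) satisfies*

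$$
\Big\|\log\frac{q(t)}{p_{s(t)}}\Big\|_\infty\le e^{-Js_*/2},\qquad \|X_t-\bar X_t\|_\infty\le e^{-Js_*/2}\qquad(0\le t\le T).
$$

*In particular, let $\epsilon\in(0,\frac12]$, take $s_*=\epsilon^2/(4d)$, and take the smallest admissible $J$. Then*

$$
\sup_p\,W_2(q(T),p)\le\epsilon,\qquad T=O\big(\log(d/\epsilon)\big),\qquad \Gamma=O\big(\log^2(d/\epsilon)\big).
$$

*Proof.* See Appendix B.

The target may have atoms, lie on a manifold, or consist of widely separated modes. The schedule depends only on $d$ and $\epsilon$. The second estimate identifies what is learned: the generator reproduces the sampler of a diffusion model that is never trained.

### 5.2 Can Another Schedule Be Faster?

**Theorem 5.2 (Optimality).** *There are universal $c,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$. If one schedule in (3) achieves $W_2(q(T),p)\le\epsilon$ for all the targets $p=1+\sqrt\epsilon\cos(2\pi mx_1)$, $m=1,2,\dots$, then $\Gamma\ge c\log^2(1/\epsilon)$.*

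*Proof.* See Appendix C.

In fixed dimension, the optimal training time is therefore $\Theta(\log^2(1/\epsilon))$. There are about $\log(1/\epsilon)$ octaves to resolve, and each needs time about $\log(1/\epsilon)$.

The linearized bound stated by Turan et al. (2026) adds the two logarithms instead. It treats the highest mode as the slowest once annealing stops. However, at annealing rate $r$, a low mode receives total damping at most $1/r$ while the bandwidth shrinks, and it decays only slowly afterwards.

### 5.3 Drifting Outruns Its Gradient Flow

The Wasserstein gradient flow of $u\,\mathrm{KL}(q_u\|p_u)$ has velocity $\varphi_u*V^u_{p,q}$ (Turan et al., 2026). Averaging over $u$ gives the nonparametric flow behind score distillation (Luo et al., 2023; Yin et al., 2024):

$$
\partial_tq+\nabla\cdot\Big(q\int\varphi_u*V^u_{p,q}\,w_t(du)\Big)=0,\qquad q(0)=1. \tag{6}
$$

It differs from (3) by one convolution. In high dimension, that convolution can erase the training signal at all scales at once.

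**Theorem 5.3 (Separation).** *There are universal $c,d_0>0$ such that, for each $d\ge d_0$, some smooth density $p\ge\frac12$ on $\mathbb T^d$ has the following properties.*

*(i) For every schedule with $\Gamma\le cd$, even one chosen knowing $p$, the solution of (6) has $W_2(q(T),p)\ge\sqrt d/200$.*

*(ii) Suppose a randomized algorithm accesses its target $p'$ only through at most $e^{cd}$ adaptive queries $(x,u)\mapsto(\varphi_u*M_up')(x)$, with answers of norm at most $e^{-cd}$ rounded to zero. For some translate $p'$ of $p$, the law of its output is at $W_2$-distance at least $\sqrt d/200$ from $p'$.*

*Proof.* See Appendix D.

The torus has diameter $\sqrt d/2$, so these errors are of the largest possible order. On the same target, Theorem 5.1 gives error $\frac12$ with $\Gamma=O(\log^2d)$. The speed of drifting thus cannot be explained by its resemblance to (6).

## 6 From the Flow to the Algorithm

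### 6.1 Stability

The proof of Theorem 5.1 allows errors to grow exponentially in $1/s_*$. That is enough for initialization and truncation errors, but too crude for discretization. A finer argument gives quasi-polynomial growth, still uniformly over all targets.

**Theorem 6.1 (Stability).** *For each $d$ there is $K$ such that the following holds. Put $\Lambda=1+\log J$ and assume $K\Lambda^6\le\ell\le Js_*$. Let $p$ be arbitrary. Let $q$ be transported from $q(0)=1$ by $\mathcal V_t[q]+\zeta_t$, where $\zeta$ is measurable in time and bounded in $C^2$. Then*

$$
\sup_{t\le T}\|q(t)-p_{s(t)}\|_{1}\le e^{-\ell/2}+e^{\ell/2}\int_0^T\!\!\int\big(|\zeta_t|+|\nabla\cdot\zeta_t|\big)\,dq(t)\,dt .
$$

*Proof.* See Appendix E.

The error is measured under the generator's own law, and $\ell$ may be taken polylogarithmic in $1/s_*$.

### 6.2 Finite Steps and Finite Batches

Set $h=T/n$ and $X^0=\mathrm{Id}$. At step $i$, draw $B$ fresh uniform noise vectors and let $\hat q^i$ be the empirical law of their images under $X^i$. Update

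$$
X^{i+1}=X^i+h\,\mathcal V_{ih}[\hat q^i]\circ X^i. \tag{7}
$$

This is the minimizer of the stop-gradient loss over all maps. Let $q^i$ be the image of the uniform law under $X^i$.

**Corollary 6.2.** *For each $d$ there is $K'$ such that the following holds. Let $\epsilon\in(0,\frac12]$, and set $s_*=\epsilon^2/(4d)$, $\ell=K'\log^6(1/\epsilon)$ and $J=\lceil\ell/s_*\rceil$. If $n\ge e^{2\ell}$ and $B\ge e^{4\ell}$, then $\mathbb E\,W_2(q^n,p)\le\epsilon$ for every $p$.*

*Proof.* See Appendix E.3.

Since $p$ is arbitrary, it can be the empirical law of a training set. Every field in (7) is then computed from finitely many samples. The expected distance to the population law is at most $\epsilon$ plus the Wasserstein error of the training set.

## 7 Related Work

**Drifting and scores.** The score-difference field appears in Weber (2023). Its identification with Gaussian drifting is due to Turan et al. (2026), Lai et al. (2026) and Cao et al. (2026). Summing drifts over bandwidths goes back to Deng et al. (2026), and exponential annealing to Turan et al. (2026). To our knowledge, the arithmetic spacing, the harmonic weights and the resulting cancellation are new.

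**Convergence.** The closest work is Stéphanovitch and Aamari (2026). They prove nonlinear lower bounds at fixed bandwidth, and Theorem 5.2 carries their Fourier approach over to arbitrary schedules. They also prove exponential convergence of an autonomous multi-bandwidth flow for smooth targets near the uniform or Gaussian law. Our flow is time-dependent and places no condition on the target. Balasubramanian (2026) gives conditional, time-averaged bounds for finite particle systems, without distributional convergence. For different velocity fields, Chizat et al. (2026) prove global convergence of Coulomb discrepancy flows, and Feng (2026) bounds the long-time error of the Sinkhorn flow.

**Drifting versus distillation.** Wang (2026) shows that raw and noise-averaged fields detect different moments at a fixed Gaussian state. Theorem 5.3 separates the full trajectories. Its proof uses three classical ideas: flow interchange with the entropy (Matthes et al., 2009), rank-one lattices (Korobov, 1959), and the uninformative-answer argument of statistical query lower bounds (Kearns, 1998).

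## 8 Conclusion

With harmonic weights and exponential annealing, drifting performs reverse diffusion during training. It learns every distribution on the torus, in a time whose dependence on the accuracy is optimal. The corresponding gradient flow can be exponentially slower, so the two should be analyzed as different algorithms.

## 9 Limitations and Future Work

**Initialization and domain.** Theorem 5.1 starts from uniform noise on the torus, with the accuracy fixed in advance. It says nothing about recovery from other initial laws. On $\mathbb R^d$ we obtain the exact solution of Theorem 4.1, but we do not prove its stability under Gaussian initialization.

**Computational cost.** The polylogarithmic bound concerns the training time of the population flow, which uses $O(d^3\epsilon^{-4}\log(d/\epsilon))$ bandwidths. The constants in §6 depend on $d$, and the batch sizes are far from practical. We do not analyze network optimization, feature encoders or the doubly normalized softmax used in implementations.

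**The size of the separation.** Theorem 5.3(ii) suggests that the exact flow (6) also needs time exponential in $d$. We prove only the linear bound.

## A Proofs for Section 4

### A.1 Proof of Theorem 4.1

Let $a(z)=zk(z)$. In the integral defining $k^{*j}(z)$, the point $z$ is a sum of $j$ variables that play symmetric roles. Hence $z\,k^{*j}(z)=j\,(a*k^{*(j-1)})(z)$, where $k^{*0}=\delta_0$. It follows that

$$
\frac1jM_{k^{*j}}\mu=-\frac{a*k^{*(j-1)}*\mu}{k^{*j}*\mu}=M_k\big(k^{*(j-1)}*\mu\big).
$$

The $j$th term of the sum is therefore $M_k(k^{*(j-1)}*p)-M_k(k^{*j}*p)$, and the sum telescopes.

If $p$ is supported in $\{|y|\le r\}$, every mean shift of $p$ is bounded by $|x|+r$. The remainder is thus at most $(|x|+r)/(J+1)$.

Let $Y\sim p$ be independent of $\xi$, and put $Y_t=Y+\sigma_0e^{-t}\xi$. Then $Y_t\sim q(t)$, $\dot Y_t=Y-Y_t$, and $\mathbb E[Y-Y_t\mid Y_t=x]=M_{k_t}p(x)$. For a test function $\phi$,

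$$
\frac d{dt}\int\phi\,dq(t)=\int\nabla\phi\cdot M_{k_t}p\;dq(t).
$$

By the identity applied to $k_t$, this is the claimed equation. The coupling $(Y_t,Y)$ gives the Wasserstein bound. ∎

### A.2 Proof of Proposition 4.2

For $p=\mathcal N(0,aI)$ we have $M_up(x)=-ux/(a+u)$. The hypothesis reads

$$
\int u\Big(\frac1{a+u}-\frac1{a+u+s}\Big)w(du)=\frac s{a+s}\qquad(a>0).
$$

By Tonelli's theorem, the two sides are the Laplace transforms, evaluated at $a$, of the functions

$$
\lambda\mapsto(1-e^{-\lambda s})\int ue^{-\lambda u}w(du)\qquad\text{and}\qquad\lambda\mapsto se^{-\lambda s}.
$$

Hence $\int ue^{-\lambda u}w(du)=\sum_{j\ge1}se^{-\lambda js}$. Applying uniqueness of Laplace transforms again gives $u\,w(du)=s\sum_j\delta_{js}$. ∎

## B Proof of Theorem 5.1

Constants in Appendices B–D do not depend on $d$. The periodized Gaussian is $\theta_u(x)=\prod_i\vartheta_u(x_i)$, where $\vartheta_u$ is its one-dimensional version. We write $\operatorname{osc}f=\sup f-\inf f$.

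### B.1 Kernel Bounds

**Lemma B.1.** *Let $u>0$, and let $\mu,\nu$ be probability measures on $\mathbb T^d$.*

*(i) For $m\ge1$, $|u^m\vartheta_u^{(m)}|\le C_me^{-u}\vartheta_u$.*

*(ii) $|M_u\mu|\le C\sqrt d\,e^{-u}$ and $\|\nabla M_u\mu\|_{\rm op}+|\nabla\cdot M_u\mu|\le Cd\,e^{-u}/u$.*

*(iii) If $\nu=e^f\mu$, then $|V^u_{\mu,\nu}|\le C\sqrt d\,e^{-u}\operatorname{osc}f$ and $|\nabla\cdot V^u_{\mu,\nu}|\le Cd\,u^{-1}e^{-u}\operatorname{osc}f$.*

*Proof.* For $u\ge1$, the series $\vartheta_u(x)=1+2\sum_{n\ge1}e^{-2\pi^2n^2u}\cos2\pi nx$ gives $\vartheta_u\ge\frac12$ and $|\vartheta_u^{(m)}|\le C_me^{-2\pi^2u}$.

For $u\le1$, the one-dimensional Gaussian satisfies $|u^m\varphi_u^{(m)}(z)|\le C_m(1+|z|)^m\varphi_u(z)$. For $|x|\le\frac12$ and $n\in\mathbb Z$, it also satisfies $\varphi_u(x+n)\le e^{-(n^2-|n|)/2}\varphi_u(x)$. Summing over $n$ proves (i).

Let $\mathbb E_\mu$ denote expectation under the posterior $\theta_u(x-y)\mu(dy)/\mu_u(x)$. Then

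$$
M_u\mu=\mathbb E_\mu\Big[\frac{u\nabla\theta_u}{\theta_u}\Big],\qquad
\nabla M_u\mu=\mathbb E_\mu\Big[\frac{u\nabla^2\theta_u}{\theta_u}\Big]-\frac{M_u\mu\otimes M_u\mu}u .
$$

By (i), the entries of the two integrands are at most $Ce^{-u}$ and $Ce^{-u}/u$. This proves (ii).

If $\nu=e^f\mu$, the density of one posterior relative to the other is at least $e^{-\operatorname{osc}f}$. Their $L^1$ distance is thus at most $2\operatorname{osc}f$, and the same formulas give (iii). ∎

### B.2 Tracking the Reverse Diffusion

Let $f=\log(q/\bar q)$ and $v=\mathcal V_t[q]$. Equations (2) and (3), together with $\nabla\log\bar q=b/s$, give

$$
(\partial_t+v\cdot\nabla)f=-\nabla\cdot(v-b)-(v-b)\cdot b/s. \tag{8}
$$

Define

$$
y(t)=\operatorname{osc}f(t)+e^{-Js_*},\qquad L(s)=\sum_{j\ge1}\frac{e^{-js}}j=-\log(1-e^{-s}).
$$

By (5), $v-b=U+R$. Apply Lemma B.1(iii) to $U$ and Lemma B.1(ii) to $R$, noting that $e^{-(J+1)s}\le L(s)e^{-Js_*}$. This gives

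$$
|v-b|\le C\sqrt d\,L(s)\,y,\qquad|\nabla\cdot(v-b)|\le\frac{Cd}sL(s)\,y. \tag{9}
$$

Also $|b|\le C\sqrt d$. Integrating (8) along characteristics yields

$$
y(t)\le y(0)+Cd\int_0^t\frac{L(s(\tau))}{s(\tau)}\,y(\tau)\,d\tau .
$$

Initially $f=-\log p_{Js_*}$, with $Js_*\ge1$. Lemma B.1(ii) and the diameter bound $\sqrt d/2$ give $y(0)\le Cd\,e^{-Js_*}$. Moreover $L(s)\le\log(2/s_*)$ and $\int_0^Tdt/s\le1/(2s_*)$. Grönwall's inequality now gives

$$
\sup_{t\le T}y\le\exp\Big(\frac{Cd\log(2/s_*)}{s_*}-Js_*\Big). \tag{10}
$$

The function $f$ vanishes somewhere, so $\|f\|_\infty\le y$.

For the generator, $b$ is $Cd/s$-Lipschitz, and

$$
\int_0^TL(s(t))\,dt\le\frac1{2s_*}\int_0^\infty L(s)\,ds\le\frac1{s_*}.
$$

By (9) and Grönwall's inequality,

$$
\|X_t-\bar X_t\|_\infty\le C\sqrt d\,s_*^{-1}e^{Cd/s_*}\sup y .
$$

This is bounded by the right side of (10) with a larger $C$. For $C_0$ large enough, both bounds are at most $e^{-Js_*/2}$, which is at most $s_*$.

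Finally, $q(T)$ and $p_{s_*}$ can be coupled to disagree with probability at most $\|f\|_\infty\le s_*$. Therefore

$$
W_2(q(T),p)\le\tfrac12\sqrt{ds_*}+\sqrt{ds_*}\le\epsilon
$$

when $s_*=\epsilon^2/(4d)$. The smallest admissible $J$ is $O(d^3\epsilon^{-4}\log(d/\epsilon))$, which gives the bounds on $T$ and $\Gamma$. ∎

## C Proof of Theorem 5.2

By uniqueness, the solution depends only on $x_1$, so we take $d=1$. Change the clock so that each $w_t$ is a probability measure and $T=\Gamma$. We may assume $\Gamma\le\log^2(1/\epsilon)$.

Fix $m\le\epsilon^{-1/8}$ and put $a=\sqrt\epsilon$. Write $g=q-p$ and $\beta=\|g'\|_2+\|p'\|_2$.

**Step 1: an expansion uniform in the bandwidth.** Let $\phi$ have mean zero, with $\|\phi'\|_2$ small. The maps sending $\phi$ to $\phi_u$, $\sqrt u\,\phi_u'$ and $u\phi_u''$ are bounded on the algebra $H^1(\mathbb T)$, uniformly in $u$. Thus

$$
\big(M_u(1+\phi)\big)'=\frac{u\phi_u''}{1+\phi_u}-\frac{(\sqrt u\,\phi_u')^2}{(1+\phi_u)^2}=u\phi_u''+O_{H^1}(\|\phi'\|_2^2).
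$$

As long as $\beta$ is below a universal constant, it follows that

$$
v'=\mathcal A_tg+O_{H^1}(\beta^2),\qquad\mathcal A_tg=-\int ug_u''\,w_t(du).
$$

The operator $\mathcal A_t$ is a nonnegative Fourier multiplier with uniformly bounded symbol. Since $v$ has mean zero, $\|v\|_{H^2}\le C\beta$.

**Step 2: the solution stays small.** We have $\partial_tg=-v'-((q-1)v)'$, and so

$$
\tfrac12\tfrac d{dt}\|g'\|_2^2=-\int g'v''-\int g'\big(g''v+p''v+2q'v'+(q-1)v''\big).
$$

Use $\mathcal A_t\ge0$, the identity $\int g'g''v=-\frac12\int(g')^2v'$, and $\|p''\|_2=2\pi m\|p'\|_2$. The right side is then at most $Cm\beta^2\|g'\|_2$, so $\dot\beta\le Cm\beta^2$.

Now $\beta(0)\le Cam$ and $m\beta(0)\Gamma\le C\epsilon^{1/4}\log^2(1/\epsilon)$. For small $\epsilon$, a continuity argument gives $\beta\le2\beta(0)$ on $[0,T]$.

**Step 3: each frequency needs logarithmic damping.** We have shown that $\partial_tg=-\mathcal A_tg+O_{L^2}(a^2m^2)$. The $m$th Fourier coefficient of $g$ starts at $-a/2$, so

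$$
|\hat g(T,m)|\ge\frac a2e^{-\Gamma_m}-C\Gamma a^2m^2,\qquad
\Gamma_m=\int_0^T\!\!\int4\pi^2m^2u\,e^{-2\pi^2m^2u}\,w_t(du)\,dt .
$$

On the other hand, $|\hat g(T,m)|\le2\pi m\,W_1(q(T),p)\le2\pi m\epsilon$. Hence

$$
e^{-\Gamma_m}\le C\big(m\epsilon/a+\Gamma am^2\big)\le\epsilon^{1/5}
$$

for small $\epsilon$.

**Step 4: summing over octaves.** The sum of $m^2u\,e^{-2\pi^2m^2u}$ over $m=1,2,4,\dots$ is bounded uniformly in $u$. Summing over the powers of two up to $\epsilon^{-1/8}$ gives

$$
C\Gamma\ge\sum_m\Gamma_m\ge\tfrac1{40}\log^2(1/\epsilon).\qquad∎
$$

## D Proof of Theorem 5.3

### D.1 The Target

The number of $\xi\in\mathbb Z^d$ with $|\xi|^2\le d$ is at most $e^d\big(\sum_{n\in\mathbb Z}e^{-n^2}\big)^d<5^d$. Choose a prime $N\in(5^d,2\cdot5^d]$. For uniform $z\in(\mathbb Z/N\mathbb Z)^d$, each such nonzero $\xi$ satisfies $\xi\cdot z\equiv0\pmod N$ with probability $1/N$. We can therefore fix $z$ for which none does.

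Let $\nu$ be uniform on the $N$ multiples of $z/N$, and set

$$
p=\tfrac12(1+\nu_{u_1}),\qquad u_1=10^{-5}.
$$

Let $A$ be the union of the balls of radius $\sqrt d/50$ around the atoms of $\nu$. Its volume satisfies

$$
|A|\le N\big(\sqrt{2\pi e}/50\big)^d\le2\,(0.42)^d .
$$

If $\mu(A)\le\frac14$, any coupling of $\mu$ with $\frac12(1+\nu)$ moves mass at least $\frac14$ by at least $\sqrt d/50$. Hence

$$
\mu(A)\le\tfrac14\quad\Longrightarrow\quad W_2(\mu,p)\ge\frac{\sqrt d}{100}-\sqrt{u_1d}\ge\frac{\sqrt d}{200}. \tag{11}
$$

### D.2 The Averaged Attraction Is Small at Every Scale

Put $F^u=\varphi_u*M_up$ and $\psi^u=-\nabla\cdot F^u$. We claim that, for some universal $\alpha>0$, all large $d$ and all $u>0$,

$$
\psi^u\le d,\qquad\|F^u\|_1+\|\psi^u\|_1\le e^{-4\alpha d}. \tag{12}
$$

Let $g=-u\Delta\log p_u$, so that $\psi^u=\varphi_u*g$. Let $r=\nu_{u+u_1}$. Since $r$ is a Gaussian mixture, $\log r+|x|^2/(2(u+u_1))$ is convex. Therefore

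$$
\Delta\log(1+r)=\frac r{1+r}\Delta\log r+\frac r{(1+r)^2}|\nabla\log r|^2\ge-\frac d{u+u_1}\cdot\frac r{1+r}.
$$

Thus $g\le d\min(1,\sqrt r)$, which proves $\psi^u\le d$.

*Small scales, $u\le10^{-3}$.* The function $g$ has mean zero. Subadditivity of the square root gives

$$
\|g\|_1=2\int g_+\le2d\sqrt N\,\big(8\pi(u+u_1)\big)^{d/4}\le3d\,(0.64)^{d/4}.
$$

Since $\frac12\le p_u\le C^d$, we also have $\|M_up\|_2^2=u\int g\log p_u\le Cd\|g\|_1$. Convolution does not increase these norms.

*Large scales, $u\ge10^{-3}$.* By Lemma B.1, both $g$ and $M_up$ are bounded by $Cd$. They have mean zero and are invariant under translation by $z/N$. Their Fourier coefficients therefore vanish for $|\xi|^2\le d$. Convolution with $\varphi_u$ multiplies their $L^2$ norms by at most $e^{-2\pi^2d/1000}$. This proves (12).

### D.3 Proof of (i)

Normalize $w_t$ to have unit mass, and let $H=\int q\log q$. Integration by parts in (6) gives

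$$
\dot H=\int\Big(\int\psi^u\,dq-u\int\frac{|\nabla q_u|^2}{q_u}\Big)w_t(du).
$$

The variational inequality for entropy, the bound $e^x\le1+x_+e^{x_+}$, and (12) give

$$
\alpha\int\psi^u\,dq\le H+\log\int e^{\alpha\psi^u}\le H+\alpha e^{-3\alpha d}.
$$

Thus $\dot H\le H/\alpha+e^{-3\alpha d}$, with $H(0)=0$. For $t\le2\alpha^2d$ this yields $H\le\alpha e^{-\alpha d}$. By Pinsker's inequality, $q(t)(A)\le\frac14$ for large $d$, and (11) applies. ∎

### D.4 Proof of (ii)

Take $c\le\alpha$, and translate $p$ by a uniform $a\in\mathbb T^d$. Run the algorithm with every answer set to zero. Its queries and its output are then independent of $a$.

By (12) and Markov's inequality, the true run differs from this one with probability at most $e^{2cd-4\alpha d}$. The true output therefore lies in $A+a$ with probability at most $|A|+e^{-2\alpha d}\le\frac14$. This bound holds for some fixed $a$, and (11) applies. ∎

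## E Proofs for Section 6

Constants $C$ now depend on $d$, but not on $K$. Put $\eta=e^{-\ell}$. All variances that occur lie in $[1/J,2J^2]$, up to a factor of two.

### E.1 Three Estimates for Mean Shifts

Let $\mu,\nu$ be probability measures on $\mathbb T^d$.

**Moments.** Let $Y$ have law $\varphi_u(x-y)\mu(dy)/\mu_u(x)$ on $\mathbb R^d$. Then

$$
\mathbb E\,e^{|Y-x|^2/(4u)}=2^{d/2}\mu_{2u}(x)/\mu_u(x).
$$

For large $K$ we have $2^{d/2}\mu_{2u}\le C(1+u^{-1/2})^d\le e^\ell$. Jensen's inequality gives

$$
|M_u\mu(x)|^2\le\mathbb E|Y-x|^2\le4u\big(\ell-\log\mu_u(x)\big). \tag{13}
$$

Also $u\Delta\mu_u/\mu_u=\mathbb E|Y-x|^2/u-d$. Consequently,

$$
|M_u\mu|\le C\sqrt{u\ell}\quad\text{and}\quad|u\Delta\mu_u/\mu_u|\le C\ell\qquad\text{on }\{\mu_u\ge\eta\}. \tag{14}
$$

**Covering.** For every finite nonnegative measure $\lambda$ on $\mathbb T^d$,

$$
\int\frac{\lambda_{2u}}{\mu_u}\,d\mu\le C\lambda(\mathbb T^d),\qquad\int\frac{d\mu}{\mu_u}\le C,\qquad\mu\{\mu_u<\eta\}\le C\eta. \tag{15}
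$$

To see this, partition $\mathbb R^d$ into cubes $Q$ of side $\sqrt u$. On $Q$ we have $\mu_u\ge u^{-d/2}\mu(Q)/C$. Hence, for every $y$,

$$
\int_{\mathbb R^d}\frac{\varphi_{2u}(x-y)}{\mu_u(x)}\,\mu(dx)\le Cu^{d/2}\sum_Q\sup_{x\in Q}\varphi_{2u}(x-y)\le C .
$$

Integrating in $y$ gives the first bound. Taking $\lambda$ uniform gives the second, and the third follows from it.

**Differences.** Put $D=\nu_u-\mu_u$ and $Z=M_u\mu-M_u\nu$. Direct computation gives

$$
Z=\frac{D\,M_u\mu-u\nabla D}{\nu_u}=\frac{D\,M_u\nu-u\nabla D}{\mu_u}, \tag{16}
$$

$$
\nabla\cdot Z=\frac{D\,u\Delta\nu_u/\nu_u-u\Delta D}{\mu_u}-\frac{Z\cdot(M_u\mu+M_u\nu)}u. \tag{17}
$$

### E.2 Proof of Theorem 6.1

Write $v=\mathcal V_t[q]+\zeta$, so that $v-b=U+R+\zeta$. Define

$$
\omega=W_1(q,\bar q),\qquad\delta=\|q-\bar q\|_1,\qquad\mathcal E=\int\big(|\zeta|+|\nabla\cdot\zeta|\big)\,dq .
$$

We estimate $\omega$ and $\delta$ together, which gives a growth rate sublinear in $\ell$.

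Integrating along the segments of an optimal plan produces a vector measure $\Psi$ with $\nabla\cdot\Psi=q-\bar q$ and $|\Psi|(\mathbb T^d)\le\omega$. Put $\lambda=|\Psi|$. For $u=js$ with $1\le j\le J$, we use (16) and (17) with $(\mu,\nu)=(\bar q,q)$. Since $|\nabla^m\varphi_u|\le Cu^{-m/2}\varphi_{2u}$ for $m\le3$,

$$
u^{1/2}|D|+u|\nabla D|+u^{3/2}|\Delta D|\le C\lambda_{2u}. \tag{18}
$$

Lemma B.1 gives $|R|+|\nabla\cdot R|\le C\eta$.

**Step 1: regions of low density.** Let $\rho(x)$ be the distance from $x$ to the nonempty closed set $\{\bar q\ge\eta\}$. Since $\rho$ is bounded and 1-Lipschitz,

$$
\int\rho\,d\bar q\le C\eta,\qquad\int\rho\,dq\le\omega+C\eta. \tag{19}
$$

Let $x_0$ be a point of that set nearest to $x$. By (13) and Markov's inequality, the posterior of $p$ at $x_0$, with variance $s$, gives mass at least $\frac12$ to the ball of radius $4\sqrt{s\ell}$ around $x_0$. This ball therefore has $p$-mass at least $\frac\eta2(2\pi s)^{d/2}$. For $s\le u\le(J+1)s$ it follows that

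$$
p_u(x)\ge\frac\eta2\Big(\frac su\Big)^{d/2}\exp\Big(-\frac{(\rho+4\sqrt{s\ell})^2}{2u}\Big)\ge e^{-C\ell-\rho^2/u}.
$$

Insert this in (13), and use $M_u\bar q=\frac u{u+s}M_{u+s}p$. We obtain

$$
|b|\le C(\sqrt{s\ell}+\rho),\qquad|M_u\bar q|\le C(\sqrt{u\ell}+\rho)\quad(s\le u\le Js). \tag{20}
$$

**Step 2: growth of $\omega$.** We have $\partial_t(q-\bar q)=-\nabla\cdot\big((q-\bar q)b+q(v-b)\big)$. Kantorovich duality gives, for almost every $t$,

$$
\dot\omega\le\int|b|\,|q-\bar q|+\int|v-b|\,dq .
$$

By (19) and (20), the first term is at most $C(\sqrt{s\ell}\,\delta+\omega+\eta)$. For the second, we bound each $Z=V^u_{\bar q,q}$ on three sets that cover the torus.

- On $\{\rho\le\sqrt{u\ell}\}$, the first identity in (16), with (18) and (20), gives $|Z|\le C\sqrt\ell\,\lambda_{2u}/q_u$.
- On $\{\rho>\sqrt{u\ell},\ q_u\ge\eta\}$, (14) and (20) give $|Z|\le C\rho$.
- On $\{q_u<\eta\}$, Lemma B.1 gives $|Z|\le C$.

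By (15) and (19), $\int|Z|\,dq\le C(\sqrt\ell\,\omega+\eta)$. The weights $1/j$ sum to at most $\Lambda$, so

$$
\dot\omega\le C\big(\sqrt{s\ell}\,\delta+\Lambda\sqrt\ell\,\omega+\Lambda\eta\big)+\mathcal E. \tag{21}
$$

**Step 3: growth of $\delta$.** The difference also satisfies

$$
\partial_t(q-\bar q)+\nabla\cdot\big((q-\bar q)v\big)=-\nabla\cdot\big(\bar q(v-b)\big).
$$

Differentiate $\delta=2\int(q-\bar q)_+$ in the coordinates given by the flow of $v$. For almost every $t$,

$$
\dot\delta=-2\int_{\{q>\bar q\}}\nabla\cdot\big(\bar q(v-b)\big)\le2\int\Big(|\nabla\cdot(v-b)|+\frac{|b|\,|v-b|}s\Big)\min(q,\bar q).
$$

Fix $u=js$ and let $\mathcal G=\{\bar q\ge\eta,\ \bar q_u\ge\eta,\ q_u\ge\eta\}$. On $\mathcal G$, the bounds (14) apply to $b=M_sp$, to $\bar q$ and to $q$. The second identity in (16), with (17) and (18), then gives

$$
|\nabla\cdot Z|+\frac{|b|\,|Z|}s\le\frac{C\ell}{\sqrt s}\,\frac{\lambda_{2u}}{\bar q_u}\qquad\text{on }\mathcal G .
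$$

Off $\mathcal G$, the left side is at most $C/s\le CJ$ by Lemma B.1. By (15), the complement of $\mathcal G$ has mass at most $C\eta$ under $\min(q,\bar q)$. Integrating with (15) and summing over $j$ yields

$$
\dot\delta\le\frac{C\Lambda\ell}{\sqrt s}\,\omega+CJ(\Lambda\eta+\mathcal E). \tag{22}
$$

**Step 4: conclusion.** Let $y=\omega+\Lambda^{-1/2}\ell^{-1/4}\sqrt s\,\delta$. The variance $s$ decreases and is at most $J$, and $\Lambda^2\le\ell$. Hence (21) and (22) give

$$
\dot y\le C\Lambda^{1/2}\ell^{3/4}\,y+e^{C\Lambda}(\eta+\mathcal E).
$$

Lemma B.1 gives $y(0)\le e^{C\Lambda}\eta$. Since $T\le\Lambda$ and $s\ge1/J$, Grönwall's inequality yields

$$
\delta(t)\le\ell^{1/4}\exp\big(C\Lambda+C\Lambda^{3/2}\ell^{3/4}\big)\Big(\eta+\int_0^T\mathcal E\,dt\Big).
$$

Finally, $\Lambda^{3/2}\ell^{3/4}\le K^{-1/4}\ell$. For large $K$, the prefactor is at most $e^{\ell/2}$. ∎

### E.3 Proof of Corollary 6.2

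We have $\Lambda\le C(\log K'+\log(1/\epsilon))$, so Theorem 6.1 applies when $K'$ is large. Below, $A$ denotes a quantity of the form $e^{C\Lambda}$ that may change from line to line.

**Time discretization.** By Lemma B.1(i) and the heat equation, derivatives of $\log\theta_u$ in $x$ and $\log u$, of any fixed positive order, are bounded by $A$. Differentiate $M_u\mu$ in $x$, in $\log u$, or along a displacement of the mass of $\mu$ at speed at most one. The result is $u$ times a sum of products of posterior expectations, each with integrand bounded by $A$. Therefore

$$
\|\mathcal V_t[\mu]\|_{C^3}\le A,\qquad\|\mathcal V_t[\mu]-\mathcal V_{t'}[\mu']\|_{C^1}\le A\big(|t-t'|+W_\infty(\mu,\mu')\big).
$$

For $t\in[ih,(i+1)h]$, let $\Phi_t=\mathrm{Id}+(t-ih)\mathcal V_{ih}[\hat q^i]$. This is a diffeomorphism, because $Ah\le\frac12$. The interpolation $q(t)=(\Phi_t)_\#q^i$ is transported by $\mathcal V_{ih}[\hat q^i]\circ\Phi_t^{-1}$. It thus satisfies the hypotheses of Theorem 6.1, with

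$$
\|\zeta_t-\zeta^i\|_{C^1}\le Ah,\qquad\zeta^i=\mathcal V_{ih}[\hat q^i]-\mathcal V_{ih}[q^i].
$$

The function $|\zeta^i|+|\nabla\cdot\zeta^i|$ is $A$-Lipschitz. Its integrals under $q(t)$ and $q^i$ therefore differ by at most $Ah$.

**Sampling.** Condition on the past, and apply (16) and (17) with $(\mu,\nu)=(q^i,\hat q^i)$. By Lemma B.1,

$$
|Z|+|\nabla\cdot Z|\le A\,\frac{|D|+|\nabla D|+|\Delta D|}{q^i_u}.
$$

At each point, $D$, $\nabla D$ and $\Delta D$ are averages of $B$ independent centered variables bounded by $A$. Their expected norms are at most $A/\sqrt B$. Using the second bound in (15) and summing over bandwidths and steps,

$$
\mathbb E\int_0^T\mathcal E\,dt\le A\big(n^{-1}+B^{-1/2}\big)\le e^{-\ell}.
$$

**Conclusion.** Theorem 6.1 holds for each realization of the batches, so $\mathbb E\|q^n-p_{s_*}\|_1\le2e^{-\ell/2}$. As in Appendix B,

$$
\mathbb E\,W_2(q^n,p)\le\tfrac12\sqrt d\,e^{-\ell/4}+\sqrt{ds_*}\le\epsilon
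$$

for large $K'$. ∎
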